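# Negative Transfer in Bandits: Avoidable in Expectation, Unavoidable in Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian bandits with offline source samples whose means lie within known radii of the target means. We ask whether a policy can profit from the source without doing worse than a source-free baseline on any instance. If regret distributions are compared, the answer is no for two arms: a policy whose regret is never stochastically larger than that of a consistent baseline obeys the classical Lai–Robbins bound, however large the source and however small the radii. A logarithmic bound that ignores the source also holds for $K$ arms. If expectations are compared, the answer is yes. We construct a policy that attains the asymptotically optimal transfer regret and whose expected regret is at most that of KL-UCB on every instance, with no remainder term. No such policy can improve on the worst-case rate $\sqrt{KT}$. Both lower bounds have quantitative forms that are nearly tight for two arms.

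## 1 Introduction

Someone who adds historical data to a learning algorithm usually wants to know first that the data will not make things worse. The failure of this guarantee is called *negative transfer*. It is natural to blame it on a wrong model of how source and target are related, and to expect that a correct model removes it.

We examine this expectation in the model of Prevost, Mathieu and Maillard (2025). The learner receives $N'_k$ source samples for each arm $k$, and knows that the target and source means satisfy
$$|\mu_k-\mu'_k|\le L_k,\qquad k=1,\dots,K.$$
Those authors determined the optimal asymptotic regret and attained it with KL-UCB-Transfer. Their simulations also show that a *correct* prior on the optimal arm can raise the regret above that of plain KL-UCB at finite horizons. This leaves two questions.

1. **Is negative transfer intrinsic?** Must a policy that gains from the source on one instance lose on another, even when all the radii are correct?
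2. **Can an optimal policy be harmless?** Can a policy attain the optimal transfer regret and never do worse than KL-UCB?

**Our contributions**

- We prove a problem-dependent lower bound, in which the source does not appear, for policies that are harmless in distribution (Section 4, Theorem 1). For two arms it is the Lai–Robbins bound with its exact constant.
- We prove that a policy that is harmless in expectation, relative to any baseline, has worst-case regret at least $\sqrt{KT}/30$. We also bound what a relative harm $\varepsilon$ can buy (Section 4, Theorem 3).
- We introduce KL-UCB-Safe in Section 5. For any number of arms, it attains the optimal transfer regret, and its expected regret never exceeds that of KL-UCB (Section 6, Theorem 4).

One observation drives these results. When all target means are equal, a harmless policy must allocate its pulls as the baseline does. By analytic continuation, it must keep doing so for sources that *contradict* this equality.

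## 2 Related Work

**Transfer in non-contextual bandits.** Cheung and Lyu (2024) show that offline data cannot improve on UCB without a bias bound, and give rate-optimal policies when one is known. Prevost et al. (2025) obtain the exact Gaussian constant. Prevost et al. (2026) treat bounded rewards and adaptively collected sources. Rahul and Katewa (2024) design a policy to avoid negative transfer between episodes. These works compare regret *bounds*, or leading terms, with those of a baseline. We compare the regrets themselves, and our impossibility results hold although the bias bound is known and correct.

**Borrowing information in statistics.** Kopp-Schneider et al. (2020) show that external data cannot increase power under strict type I error control when a uniformly most powerful test exists. In estimation, a second normal sample with bounded bias does allow a uniform improvement (van Eeden and Zidek, 2004). Our starting point adapts the classical theory of similar tests and completeness (Lehmann and Romano, 2005, Chapter 4). Our correction step is similar in spirit to the construction of unbiased tests by Brown et al. (1997).

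**Classical bandits.** We use the changes of measure of Lai and Robbins (1985), Auer et al. (2002) and Garivier et al. (2019). Fan and Glynn (2024) study the regret distribution of optimal policies without transfer. That UCB shares its pulls almost evenly among tied arms is due to Kalvit and Zeevi (2021); see also Khamaru and Zhang (2024). Feeding stored rewards to a base policy appears in Joulani et al. (2013) and Banerjee et al. (2022).

## 3 Problem formulation

**Classical setting.** There are $K\ge2$ arms and $T\ge K$ rounds. Arm $k$ has law $\mathcal N(\mu_k,1)$, with $\mu\in[0,1]^K$. In the analysis, arm 1 denotes an optimal arm, $\Delta_k=\mu_1-\mu_k$ and $D=\max_k\Delta_k$. A *tie* is a vector $\mu=m\mathbf 1$. If $N_k=N_k(T)$ counts the pulls of arm $k$, the regret and its expectation are
$$\mathcal R_T=\sum_k\Delta_kN_k,\qquad R_T=\mathbb E[\mathcal R_T].$$
Policies may randomize and may know $T$. A policy is *consistent* if $R_T=o(T^a)$ for every instance and every $a>0$. If $\mu_1<1$, a consistent source-free policy satisfies the Lai–Robbins bound
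$$\liminf_{T\to\infty}\frac{\mathbb E[N_k]\,\Delta_k^2}{2\ln T}\ge1\quad\text{for every suboptimal }k.\tag{1}$$

**Transfer learning setting.** The learner first sees $N'_k$ independent samples from $\mathcal N(\mu'_k,\sigma'^2)$, with average $Y_k$. The sizes $N'_k$ are finite and may depend arbitrarily on $T$. The radii $L_k>0$ are known. An instance $(\mu,\mu')$ is *valid* if $|\mu_k-\mu'_k|\le L_k$ for all $k$. The law $\mathbb P_{\mu,\mu'}$ of a run is also defined for invalid pairs.

We call a policy *asymptotically optimal* if it meets the bound of Prevost et al. (2025). That is, on every valid instance with a unique optimal arm, every suboptimal arm satisfies
$$\mathbb E[N_k]\le n_k^*+o(\ln T),\qquad n_k^*:=\frac2{\Delta_k^2}\Big(\ln T-N'_k\frac{(\mu_1-\mu'_k-L_k)_+^2}{2\sigma'^2}\Big)_+.\tag{2}$$

**Negative transfer.** A *baseline* is a policy that ignores the source. Its quantities carry the superscript $0$. The *harm in distribution* of a policy is
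$$H_T=\sup_{(\mu,\mu')\text{ valid}}\ \sup_{x\in\mathbb R}\ \big[\mathbb P_{\mu,\mu'}(\mathcal R_T>x)-\mathbb P_\mu(\mathcal R^0_T>x)\big].$$
Thus $H_T=0$ means that no quantile of the regret increases. A policy is *$\varepsilon$-safe* if $R_T\le(1+\varepsilon)R_T^0$ on every valid instance. Neither notion asks anything of the policy when a radius is wrong.

## 4 Lower Bounds

We treat the two notions of harm in turn.

### 4.1 Harm in distribution

Let $M=\sum_kN'_kL_k^2/\sigma'^2$. KL-UCB is recalled in Section 5.1.

**Theorem 1.** *Let the baseline be any consistent policy and $\theta=1$, or let it be KL-UCB and $\theta=K-1$. Consider a valid instance with a unique optimal arm and $\mu_1<1$.*

*(i) If $H_T=0$ for all large $T$, then*
$$\liminf_{T\to\infty}\ \sum_{k}\frac{\mathbb E[N_k]\,\Delta_k^2}{2\ln T}\ \ge\ \theta.\tag{3}$$

*(ii) For each $\eta>0$ there is $r_\eta>1$, depending only on $\eta$ and $\theta$, with the following property. If $\mu'_k\ge\mu_1-r_\eta L_k$ for all $k$, then (3) holds along every sequence of horizons on which*
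$$H_T\le T^{-\theta}e^{-\eta(M+\ln T)}.$$
*Moreover, $r_\eta\to\infty$ as $\eta\to\infty$.*

*(iii) Suppose instead that, for all large $T$ and on every valid instance, $N_k$ is stochastically no larger than $N_k^0$ for each suboptimal $k$. Then (1) holds.*

**No gain without harm:** For two arms, (3) is the Lai–Robbins bound. For $K$ arms with equal gaps and the KL-UCB baseline, it gives the full Lai–Robbins regret. In these cases, and in (iii), ignoring the source is optimal to first order.

**General gaps:** Inequality (3) always gives $R_T\ge(2\theta/D-o(1))\ln T$. It therefore excludes the sublogarithmic regret that (2) allows with a large and accurate source.

**Corollary 2.** *Suppose $N'_k=\Theta(\ln T)$ for all $k$. Every asymptotically optimal policy has $H_T\ge T^{-(K-1)-o(1)}$ relative to KL-UCB. For $K=2$, this holds relative to every consistent baseline.*

*Proof.* Otherwise, since $M=O(\ln T)$, part (ii) applies along a subsequence with $\theta=K-1$ and some $\eta>0$. Take $r\in(1,r_\eta]$ close to 1 and $\mu_1=\mu'_1=1/2$. For $k\ge2$, set $\mu_k=\mu_1-(r-1)L_k$ and $\mu'_k=\mu_1-rL_k$. By (2), the sum in (3) has limit superior less than $K-1$, a contradiction. ∎

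### 4.2 Harm in expectation

In this subsection $L_k=L$ and $N'_k=N'\ge1$ for all $k$. Put $\tau=\sigma'/\sqrt{N'}$ and, for $0<\varepsilon<1$,
$$\kappa=\frac{\ln(1/\varepsilon)}{\ln\big(e+(\tau/L)^2\ln(1/\varepsilon)\big)}.$$
Put $\kappa=\infty$ when $\varepsilon=0$.

**Theorem 3.** *Let the baseline be arbitrary and suppose $\kappa\ge2$. For every $\varepsilon$-safe policy there is a valid instance with*
$$R_T\ge\frac1{30}\min\Big\{T\big(L+\tau\sqrt\kappa\big),\ \sqrt{T\min(K,e^\kappa)}\Big\}.$$
*For $\varepsilon=0$ the bound is $\sqrt{KT}/30$, and the instance can be chosen with $\mu'=\mu$.*

**Cost of safety:** Always playing the arm with the largest $Y_k$ has regret at most $T(2L+\tau\sqrt{2\ln K})$. This is arbitrarily small for a good enough source. A $0$-safe policy loses all of that worst-case gain.

**Existing policies:** The proof shows that, at a tie, a $0$-safe policy has the baseline's expected counts for *every* $\mu'\in\mathbb R^K$. Suppose $N'_k\ge1$. As $\mu'_k\to-\infty$, KL-UCB-Transfer pulls arm $k$ at most once, whereas KL-UCB pulls it $T/K$ times on average. So for every $T>K$, KL-UCB-Transfer has larger expected regret than KL-UCB on some valid instance.

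Theorems 1 and 3 are proved in Appendix A.

## 5 KL-UCB-Safe Algorithm

We first recall KL-UCB and a truncated version of it, and then add the source.

### 5.1 Classical KL-UCB

Let $X_{k,s}$ be the $s$-th reward of arm $k$, viewed as an entry of a table with one row per arm. Let $\hat\mu_{k,s}$ be the average of the first $s$ entries of row $k$, and define
$$U_{k,s}(\delta)=\hat\mu_{k,s}+\sqrt{2\delta/s},\qquad \delta_t=\ln t+3\ln\max(1,\ln t).$$
KL-UCB (Cappé et al., 2013) pulls each arm once. At each later round $t$, it maximizes $U_{k,s}(\delta_t)$ with $s=N^0_k(t-1)$. It satisfies (2) with $N'_k=0$ (Prevost et al., 2025).

Set $h=\lfloor T/(100K)\rfloor$ and $n_1=\lfloor h/(2K)\rfloor$. Call arm $k$ *eligible* if $N_k^0(h)\ge n_1$. Let $J$ be the eligible arm with the largest $\hat\mu_{k,n_1}$. *Truncated KL-UCB* runs KL-UCB for $h$ rounds and then plays $J$. We write $\bar N$ for its vector of final counts and $\bar R_T$ for its expected regret.

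### 5.2 KL-UCB-Safe

Let
$$n=\lceil(\ln T)^4\rceil,\qquad t_1=\lceil e^{\sqrt{\ln T}}\rceil,\qquad\gamma=\frac1{\ln T},\qquad\delta'=\ln T+\tfrac52\ln\ln T.$$
We use the statistic of KL-UCB-Transfer with a slightly larger radius:
$$W_{k,s}(q)=s\frac{(q-\hat\mu_{k,s})_+^2}{2}+N'_k\frac{(q-Y_k-L_k-\gamma)_+^2}{2\sigma'^2}.$$
The policy *reads* entries of the table. The first reading of an entry costs one pull, and later readings use the stored value.

1. **Screen.** For $i=1,\dots,n$, read column $i$. Stop and *fire* as soon as
$$\max_k\hat\mu_{k,i}-\min_k\hat\mu_{k,i}>4\sqrt{\ln(4Ki)/i}.$$
Let $Q$ be the event that the screen never fires.
2. **Leader.** Run the first $t_1$ rounds of KL-UCB from the beginning of the table. Let $b$ be its most pulled arm, with count $s_b$, and put $q=\hat\mu_{b,s_b}-\sqrt{6\ln T/s_b}$.
3. **Certificate.** If the screen fired, read each row $k\ne b$ from its beginning. Stop when $W_{k,s}(q)\ge\delta'$, which *dismisses* $k$, or when $s=n$. If every $k\neq b$ is dismissed, commit to $b$ until round $T$.
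4. **Fallback.** If there is no commitment, continue the run of KL-UCB through its round $h$, and then play $J$.

Let $\tilde N$ be the counts of Steps 1–4 at round $T$. Both $\tilde N$ and $\bar N$ are functions of $Y$ and the first $h$ columns of the table.

The event $Q$ depends only on the *contrasts* $X_{k,s}-K^{-1}\sum_jX_{j,s}$. At a tie, these have a known law and are independent of the column averages. Hence $\alpha:=\mathbb P_{\rm tie}(Q^c)>0$ is known, and
$$\alpha\le\sum_{i\ge1}2K(4Ki)^{-2}\le\frac1{3K}.$$

5. **Correction, on $Q$ only.** Arrange the first $Kh$ rewards obtained while playing $J$ into a synthetic $K\times h$ table. Replace its contrasts by an independent draw from their tie law conditioned on $Q^c$. Compute $B=\tilde N-\bar N$ from this table and the actual $Y$. Put
$$u=-\frac{\alpha B}{(1-\alpha)\lceil T/2\rceil},\qquad\rho=K\|u\|_\infty.$$
For the last $\lceil T/2\rceil$ rounds, play one arm $J'$ drawn with probabilities
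$$\mathbb P(J'=k)=(1-\rho)\mathbf 1\{J=k\}+\rho/K+u_k.$$

This is a probability vector because $\sum_ku_k=0$ and $\rho\le2K\alpha/(1-\alpha)\le1$. For large $T$ we have $h+Kn+Kh\le\lfloor T/2\rfloor$, so the synthetic table is available in time. Below a threshold $T_0(K)$, supplied by the analysis, the policy is defined to be KL-UCB.

**Design challenges.** A very small probability of a wrong certificate is not enough. Near a tie, an imbalance in the expected counts costs order $D$, while a better symmetric policy gains only order $D^2$. Step 5 cancels the imbalance exactly by simulating what the source would have caused at a tie. The screen makes the cancellation feasible, since a tie leads to a certificate with probability at most $\alpha$, whatever the source says.

## 6 Regret bound

**Theorem 4.** *For every $K$, there is $T_0(K)$ such that KL-UCB-Safe has the following properties, for all radii and all source sizes.*

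*(i) For every $T$ and every valid instance,*
$$R_T(\text{KL-UCB-Safe})\le R_T(\text{KL-UCB}).$$
*For $T\ge T_0(K)$, the inequality is strict unless all target means are equal.*

*(ii) The policy is asymptotically optimal in the sense of (2).*

The proof is in Appendix B. It pays for rare wrong certificates with a small uniform improvement that truncation makes to KL-UCB.

Some room for improvement in the baseline is necessary. Suppose a baseline is the unique Bayes policy for a prior supported on targets that are valid for one fixed $\mu'$. A $0$-safe policy must then be Bayes for almost every source sample, so it coincides with that baseline.

The next result shows that the quantitative lower bounds are nearly tight for two arms.

**Proposition 5.** *Let $K=2$.*

*(i) Some asymptotically optimal policy has $H_T=o(1/T)$ relative to KL-UCB.*

*(ii) In the setting of Section 4.2, let $T\tau^2\le1/2$ and $0<\varepsilon<1$. For every baseline whose regret is invariant under exchanging the arms, some $\varepsilon$-safe policy satisfies*
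$$R_T\le T\big(4L+3\tau\sqrt{\ln(4/\varepsilon)}\big)$$
*on all valid instances.*

The proof is in Appendix C. By (i) and Corollary 2, the least harm compatible with asymptotic optimality is $T^{-1+o(1)}$ when $K=2$ and $N'_k=\Theta(\ln T)$. For $L\ge\tau$, part (ii) matches the first term of Theorem 3 up to a factor $O(\sqrt{\ln\ln(1/\varepsilon)})$. A minimax-rate baseline attains the second term by itself.

## 7 Conclusion

**Limits of harmless transfer.** Correct bias bounds do not remove negative transfer. Protecting every regret quantile restores a source-free logarithmic lower bound. Protecting the expected regret restores the source-free worst-case rate. The unavoidable harm can be very small, and our proofs locate it near ties.

**What can be gained safely.** The entire problem-dependent gain (2) is available with no increase in the expected regret of KL-UCB on any valid instance.

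**Future Directions.** KL-UCB-Safe is an existence result. It uses the horizon and bounded means, and $T_0(K)$ is very large and not explicit. A practical or anytime version remains to be found. We also do not know the optimal regret under $H_T=0$ for three or more arms with unequal gaps.

## Appendix A. Proofs of Theorems 1 and 3

We use three lemmas, proved at the end of this appendix.

**Lemma 6.** *Let $m\in(0,1)$ and $|\mu'_j-m|\le L_j$ for all $j$. For every arm $k$ and every $y$,*
$$|\mathbb P_{m\mathbf 1,\mu'}(N_k>y)-\mathbb P_{m\mathbf 1}(N_k^0>y)|\le H_T.$$
*For an $\varepsilon$-safe policy, $|\mathbb E_{m\mathbf 1,\mu'}N_k-\mathbb E_{m\mathbf 1}N_k^0|\le\varepsilon T$.*

**Lemma 7.** *Let $f$ be a measurable function of the source sample with $|f|\le1$. Let $g(z)$ be its expectation when $\mu'=a+zv$, and let $V\ge\sum_kN'_kv_k^2/\sigma'^2$. Suppose $|g|\le\epsilon\le1$ on $[-1,1]$. Then for $0\le\zeta<\xi$ and real $|z|\le\cosh\zeta$,*
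$$|g(z)|\le\epsilon^{1-\zeta/\xi}\exp\Big(\frac{\zeta V}{2\xi}\sinh^2\xi\Big).$$
*In particular, $g\equiv0$ if $\epsilon=0$.*

**Lemma 8.** *Fix $A>0$. If the baseline is consistent and arm $k$ is optimal, possibly not uniquely, with $\mu_k<1$, then*
$$\mathbb P_\mu(N_k^0\le A\ln T)\le T^{-1+o(1)}.$$
*For $m\in(0,1)$ and $\theta$ as in Theorem 1,*
$$\mathbb P_{m\mathbf 1}(N^0_1\ge T-A\ln T)\le T^{-\theta+o(1)}.$$

**Proof of Theorem 1.** Part (i) follows from (ii) by taking $\eta$ large. To prove (ii), define
$$\sinh^2\xi=2\eta,\qquad\beta=\frac{\eta}{2(\theta+\eta)},\qquad\zeta=\beta\xi,\qquad r_\eta=\cosh\zeta.$$
Let $m=\mu_1$ and $E=\{N_1\ge T-A\ln T\}$. Let $f$ be the conditional probability of $E$ given the source sample, at target $m\mathbf 1$, minus the baseline's probability of the corresponding event.

Put $a=m\mathbf 1$ and $v=(\mu'-a)/r_\eta$. Validity and the assumption on $\mu'$ give $|v_k|\le L_k$. By Lemma 6, $|g|\le H_T$ on $[-1,1]$. Lemma 7 then gives
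$$\ln|g(r_\eta)|\le-(1-\beta)\big((\theta+\eta)\ln T+\eta M\big)+\beta\eta M\le-\theta\ln T.$$
Together with Lemma 8, this shows that
$$\mathbb P_{m\mathbf 1,\mu'}(E)\le T^{-\theta+o(1)},\tag{4}$$
although $(m\mathbf 1,\mu')$ may be invalid.

The pairs $(\mu,\mu')$ and $(m\mathbf 1,\mu')$ have the same source. The chain rule and data processing therefore give
$$I:=\sum_k\mathbb E_{\mu,\mu'}[N_k]\frac{\Delta_k^2}2=\mathrm{KL}(\mathbb P_{\mu,\mu'},\mathbb P_{m\mathbf 1,\mu'})\ge\mathbb P_{\mu,\mu'}(E)\ln\frac1{\mathbb P_{m\mathbf 1,\mu'}(E)}-\ln2.$$
Whenever $I\le\theta\ln T$, Markov's inequality gives
$$\mathbb P_{\mu,\mu'}(E)\ge1-\frac{2\theta}{A\min_{k\ge2}\Delta_k^2}.$$
Use (4) and let $A\to\infty$ to obtain (3).

For (iii), fix a suboptimal arm $k$. Let $\tilde\mu$ be $\mu$ with $\mu_k$ raised to $\mu_1$. Each arm is suboptimal at some arbitrarily small perturbation of $\tilde\mu$. By continuity, at $\tilde\mu$ and any source valid for it, every $N_j$ is stochastically no larger than $N_j^0$.

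Both count vectors sum to $T$, so each $N_j$ has the same mean as $N_j^0$, and hence the same law. Lemma 7 with $\epsilon=0$ extends this equality to all sources. Lemma 8 now gives
$$\mathbb P_{\tilde\mu,\mu'}(N_k\le A\ln T)\le T^{-1+o(1)}.$$
Repeat the preceding change of measure with this event and $I=\mathbb E_{\mu,\mu'}[N_k]\Delta_k^2/2$. ∎

**Proof of Theorem 3.** Let $m=1/2$, and choose $k$ with $p:=\mathbb E_{m\mathbf 1}N_k^0/T\le1/K$. Let $e_k$ be the $k$-th unit vector and set
$$g(z)=\mathbb E_{m\mathbf 1,\,m\mathbf 1+zLe_k}[N_k]/T-p.$$
Lemma 6 gives $|g|\le\varepsilon$ on $[-1,1]$. We claim that
$$|g(z)|\le e^{-\kappa}\quad\text{whenever }L|z|\le\tau\sqrt\kappa/6.\tag{5}$$

For $\varepsilon=0$ this is Lemma 7. Otherwise put $\lambda=L/\tau$ and $\ell=\ln(1/\varepsilon)\ge\kappa$. If $\lambda\ge\sqrt\kappa/e$, then $|z|\le1$ and the claim is immediate.

In the remaining case, take $V=\lambda^2$, $\xi=\ln(\sqrt\kappa/\lambda)$ and $\zeta=\xi-1$. Then $L\cosh\zeta\ge\tau\sqrt\kappa/6$ and $2\xi\le\ell/\kappa$. Lemma 7 gives $|g(z)|\le e^{-\ell/\xi+\kappa/8}\le e^{-\kappa}$, proving (5).

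Put $\bar p=1/K+e^{-\kappa}\le0.64$ and
$$\Delta=\min\Big\{L+\frac{\tau\sqrt\kappa}6,\ \frac1{5\sqrt{T\bar p}}\Big\}\le\frac15.$$
Consider the valid instance
$$\mu=m\mathbf 1+\Delta e_k,\qquad \mu'=m\mathbf 1+\min(\Delta,\tau\sqrt\kappa/6)\,e_k.$$
By (5), $\mathbb E_{m\mathbf 1,\mu'}N_k\le T\bar p$. Hence $\mathrm{KL}(\mathbb P_{m\mathbf 1,\mu'},\mathbb P_{\mu,\mu'})\le1/50$. Pinsker's inequality gives $\mathbb E_{\mu,\mu'}N_k/T\le\bar p+0.1\le3/4$. Thus $R_T\ge T\Delta/4$. The theorem follows from $1/\bar p\ge\min(K,e^\kappa)/2$. ∎

### A.1 Proof of Lemma 6

The law of a run is continuous in $(\mu,\mu')$ in total variation. We may therefore assume that $|\mu'_j-m|<L_j$ for all $j$.

For small $x>0$, both targets $m\mathbf 1\pm xe_k$ are valid. The regret is $xN_k$ with the minus sign and $x(T-N_k)$ with the plus sign. Apply the definition of $H_T$ to both and let $x\downarrow0$. This gives the two sides of the first inequality.

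Applying $\varepsilon$-safety in the same way gives
$$\mathbb EN_k\le(1+\varepsilon)\mathbb EN_k^0,\qquad T-\mathbb EN_k\le(1+\varepsilon)(T-\mathbb EN_k^0),$$
which imply the second. ∎

### A.2 Proof of Lemma 7

Inserting a complex $z$ into the Gaussian density extends $g$ to an entire function with $|g(z)|\le e^{V(\operatorname{Im}z)^2/2}$.

The function $w\mapsto g((w+w^{-1})/2)$ is holomorphic for $w\ne0$. Its modulus is at most $\epsilon$ on $|w|=1$ and at most $e^{V\sinh^2\xi/2}$ on $|w|=e^\xi$. Hadamard's three-circles theorem at $w=\pm e^\zeta$ gives the bound at $z=\pm\cosh\zeta$. The bound is nondecreasing in $\zeta$, so it also holds between these points. ∎

### A.3 Proof of Lemma 8

The event $E=\{N_k^0\le A\ln T\}$ depends on row $k$ only through its first $\lfloor A\ln T\rfloor$ entries. Raise $\mu_k$ by a small fixed $a>0$. Consistency gives $\mathbb P_{\mu+ae_k}(E)\le T^{-1+o(1)}$. Apply Hölder's inequality with exponent $1/a$ to the likelihood ratio of those entries:
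$$\mathbb P_\mu(E)\le\mathbb P_{\mu+ae_k}(E)^{1-a}\,T^{Aa/2}.$$
Letting $a\downarrow0$ proves the first claim. Applied to arm 2, it proves the second claim for $\theta=1$.

For KL-UCB at a tie, $U_{1,\lceil T/2\rceil}(\delta_T)\le m+T^{-1/4}$ except with probability $e^{-\Omega(\sqrt T)}$. Suppose this holds and $N_1^0\ge T-A\ln T$. Then each other arm $k$ has some $s\le A\ln T$ with
$$U_{k,s}(\delta_{T/2})\le m+T^{-1/4}.$$
These $K-1$ events are independent. By a union bound over $s$, each has probability at most $T^{-1+o(1)}$. ∎

## Appendix B. Proof of Theorem 4

The baseline is now KL-UCB. We couple all policies through the table $X$. Rewards received while playing $b$, $J$ or $J'$ after the reading steps are taken from a second, independent table. This does not change the law of any policy.

Unless an instance or a sequence of instances is specified, constants and $o(\cdot)$ terms depend only on $K$. Inequalities are asserted for large $T$.

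We use the standard peeling bound (Garivier and Cappé, 2011). For independent standard normal $Z_i$, $\delta\ge0$ and $t\ge3$,
$$\mathbb P\Big(\exists s\le t:\ \sum_{i\le s}Z_i\ge\sqrt{2\delta s}\Big)\le C(1+\delta)(\ln t)e^{-\delta}.\tag{6}$$
It follows from the exponential maximal inequality on geometric blocks of ratio $1+1/(1+\delta)$.

Let $\mathcal G$ be the event that
$$s(\hat\mu_{k,s}-\mu_k)^2\le2(\ln T)^{1/4}\quad\text{for all }k\text{ and all }s\le T.$$
By (6), $\mathbb P(\mathcal G^c)$ is smaller than every fixed power of $1/\ln T$.

The proof rests on five lemmas, proved in Sections B.1–B.5.

**Lemma 9.** *Let $t\in[t_1,T]$, and let $j$ be a most pulled arm of KL-UCB at time $t$. On $\mathcal G$, we have $\Delta_j\le2\sqrt{K\ln t/t}$, and every arm $k$ satisfies*
$$N_k^0(t)^{-1/2}\le(1+o(1))\Big(N_j^0(t)^{-1/2}+\frac{\Delta_k}{\sqrt{2\ln t}}\Big),\tag{7}$$
$$\min_{s\le N_k^0(t)}U_{k,s}(\delta_{t/K})\le\mu_1+2\sqrt{K\ln t/t}.\tag{8}$$

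**Lemma 10.** *Put $N_k^+=N_k^0(T)-N_k^0(h)$. Along any sequence with $T\Delta_k^2\to\infty$,*
$$T\,\mathbb P(J=k)=o(\Delta_k^{-2}),\qquad\mathbb EN_k^+\ge c\,\Delta_k^{-2}.$$

**Lemma 11.** *There is $c>0$ such that, for large $T$ and all $\mu\in[0,1]^K$,*
$$R_T^0-\bar R_T\ge c\min\{D,D^2T^{3/2}\}.$$

**Lemma 12.** *On valid instances, $\mathbb E(N_k-\bar N_k)_+=o(1)$ for each suboptimal $k$. At any tie with $m\le\mu'_k+L_k+\gamma$ for all $k$, we have $\mathbb E\|N-\bar N\|_\infty=o(1)$.*

**Lemma 13.** *At every tie and for every $\mu'$, $\mathbb EN_k=T/K$ for all $k$.*

**Proof of Theorem 4(i).** There is nothing to prove if $D=0$ or $T<T_0$. If $D\ge1/T$, Lemmas 11 and 12 give
$$R_T\le\bar R_T+o(D)\le R_T^0-(c-o(1))D.$$

Suppose $0<D<1/T$. Put $Z=\sum_k\Delta_k(N_k-\bar N_k)$, with the gaps of the given instance. Let $\mathbb E^\circ$ denote expectation under $(\mu_1\mathbf 1,\mu')$.

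Lemma 13 and the symmetry of truncated KL-UCB give $\mathbb E^\circ Z=0$. Since $D\le\gamma$, Lemma 12 applies at this tie, so
$$\mathbb E^\circ Z^2\le K^2D^2T\,\mathbb E^\circ\|N-\bar N\|_\infty=o(D^2T).$$
Let $\Lambda$ be the likelihood ratio of $\mu$ to the tie for the first $T$ columns of both tables. It satisfies
$$\mathbb E^\circ(\Lambda-1)^2\le e^{2KTD^2}-1=O(TD^2).$$
By Cauchy–Schwarz,
$$R_T-\bar R_T=\mathbb E^\circ[Z(\Lambda-1)]=o(D^2T).$$
Here $D^2T\le\min\{D,D^2T^{3/2}\}$, so Lemma 11 again gives $R_T<R_T^0$. All these estimates depend only on $K$, which provides $T_0(K)$. ∎

**Proof of Theorem 4(ii).** Fix a valid instance with a unique optimal arm, and fix $\eta>0$. We write $o_P$ and $O_P$ for orders in probability.

By the law of large numbers, the screen fires after $O_P(1)$ columns. By Lemma 9, $b=1$ with probability tending to one, and $q=\mu_1+o_P(1)$. For $k\ne1$, we have $\mathbb EN_k^0(t_1)=O(\sqrt{\ln T})$.

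Let $s=\lceil n_k^*+\eta\ln T\rceil$, so that $s\le n$. Put
$$I'_k=N'_k(\mu_1-\mu'_k-L_k)_+^2/(2\sigma'^2).$$
The first term of $W_{k,s}(q)$ is $(1+o_P(1))s\Delta_k^2/2$. The square root of its second term is at least $(1-o_P(1))\sqrt{I'_k}-O_P(1)$. That term is therefore at least $\min(I'_k,\ln T)-o_P(\ln T)$. Adding the two gives
$$W_{k,s}(q)\ge\big(1+\eta\Delta_k^2/2-o_P(1)\big)\ln T.$$
So every suboptimal arm is dismissed with probability tending to one, and
$$\mathbb P(N_k>n_k^*+2\eta\ln T)\to0.\tag{9}$$

It remains to pass to expectations. By (7), $N_k^0\ge(2/\Delta_k^2-o(1))\ln T$ on $\mathcal G$. Since also $\mathbb EN_k^0\le(2/\Delta_k^2+o(1))\ln T$, the ratio $N_k^0/\ln T$ converges in $L^1$. By Lemmas 10 and 12,
$$\mathbb E(N_k-N_k^0)_+\le o(1)+T\,\mathbb P(J=k)=o(1).$$
Thus the event in (9) contributes $o(\ln T)$ to $\mathbb EN_k$. Let $\eta\downarrow0$. ∎

### B.1 Proof of Lemma 9

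Let $t'\in[t/K,t]$ be the last round up to $t$ at which $j$ is pulled. Let $s\le N_k^0(t)$ be the count of arm $k$ just before that round.

We have $\delta_{t'}\sim\ln t$ and $(\ln T)^{1/4}=o(\ln t)$. Hence, on $\mathcal G$,
$$\mu_k+(1-o(1))\sqrt{\frac{2\ln t}{N^0_k(t)}}\le U_{k,s}(\delta_{t'})\le U_{j,N_j^0(t)-1}(\delta_{t'})\le\mu_j+(1+o(1))\sqrt{\frac{2\ln t}{N_j^0(t)}}.$$
Since $\mu_j\le\mu_1$ and $N_j^0(t)\ge t/K$, this gives (7) and (8). Taking $k=1$ bounds $\Delta_j$. ∎

### B.2 Proof of Lemma 10

**The probability of choosing $k$.** By (7), arm 1 is eligible on $\mathcal G$. If $\Delta_k\le T^{-1/2}\ln T$, then
$$\mathbb P(J=k)\le\mathbb P(\mathcal G^c)+e^{-n_1\Delta_k^2/4}=o\big(1/(T\Delta_k^2)\big).$$
For larger gaps, note that eligibility of $k$ requires
$$U_{k,n_1-1}(\delta_T)\ge\mu_1\quad\text{or}\quad\min_{s\le T}U_{1,s}(\delta_{n_1})\le\mu_1.$$
The first event has probability at most $e^{-c(\ln T)^2}$. By (6), the second has probability $O(1/(T\ln T))$. This suffices because $\Delta_k\le1$.

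**Late pulls, small gaps.** If $\Delta_k\le\sqrt{2\ln T/T}$, then (7) gives $N_k^0(T)\ge T/(4K)$ on $\mathcal G$. On that event $N_k^+\ge T/(5K)\ge\Delta_k^{-2}$.

**Late pulls, other gaps.** Put $w=\sqrt{\ln h/h}$ and $g=\Delta_k+w$, so that $g\le\min(2,C\Delta_k)$. The random walk
$$S_s=\sum_{i\le s}(\mu_1+w-X_{k,i})$$
has increments $\mathcal N(g,1)$. Define
$$s(\delta)=\min\{s\ge1:S_s\ge\sqrt{2\delta s}\}.$$
This is the first $s$ with $U_{k,s}(\delta)\le\mu_1+w$. Write $s_0=s(\delta_h)$.

We have $\delta_{T/K}\ge\delta_h+1$ and $2\sqrt{K\ln T/T}\le w$. On $\mathcal G$, (8) therefore gives $N_k^0(T)\ge s(\delta_h+1)$. The definition of $\mathcal G$ also gives $s_0\ge\delta_h/g^2\ge\delta_h/4$.

By the law of the iterated logarithm, the event
$$\min_{s\le t}U_{1,s}(\delta_t)>\mu_1+\sqrt{\ln t/t}\quad\text{for all }t\ge\delta_h/4$$
has probability $1-o(1)$. On its intersection with $\mathcal G$, arm $k$ cannot be pulled at count $s_0$ by round $h$. Hence, with probability $1-o(1)$,
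$$N_k^+\ge s(\delta_h+1)-s_0.\tag{10}$$

When $s_0\ge\delta_h/g^2$, the boundaries for $\delta_h$ and $\delta_h+1$ differ at time $s_0$ by at least $1/(2g)$. We show that, with probability bounded below, the walk needs order $g^{-2}$ further steps to cover this distance.

Condition on $s_0$ and on the walk before it. The last increment is then a variable $\chi\sim\mathcal N(g,1)$ conditioned to exceed a positive number. Normal laws have increasing hazard rate. The overshoot at $s_0$ is therefore at most $1/8\le1/(4g)$ with probability at least
$$c_0:=\min_{0\le g\le2}\mathbb P(0\le\chi\le1/8)>0.$$
Let $i_0=\lfloor1/(128g^2)\rfloor$. By Kolmogorov's inequality, with conditional probability at least $1/2$, the walk stays below $S_{s_0}+1/(4g)$ for the next $i_0$ steps.

By (10), we then have $N_k^+\ge i_0+1\ge1/(128g^2)$ with probability at least $c_0/2-o(1)$. ∎

### B.3 Proof of Lemma 11

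Take any sequence of instances with $T\to\infty$ and $D>0$. It suffices to find a subsequence on which the inequality holds with some positive constant.

Pass to a subsequence on which every $\sqrt T\Delta_k$ converges in $[0,\infty]$. Let $\mathcal C$ be the set of arms with a finite limit. Let $d$ be their largest gap and $\mu^\circ$ their average mean. With $v_k=\mu_k-\mu^\circ$,
$$R_T^0-\bar R_T=\sum_kv_k\big((T-h)\mathbb P(J=k)-\mathbb EN_k^+\big).\tag{11}$$

For $k\notin\mathcal C$, we have $v_k=-(1-o(1))\Delta_k$. By Lemma 10, the corresponding term is at least $c/\Delta_k\ge cD$.

We now show that $\mathcal C$ contributes at least $cd^2T^{3/2}$. This finishes the proof, because $d=D$ when $\mathcal C$ contains all arms. We may assume $d>0$.

Let $J^*$ maximize $\hat\mu_{k,n_1}$ over $\mathcal C$, and define
$$Z=\sum_{k\in\mathcal C}v_k\Big(N_k^++(T-h)\big(\mathbf 1\{J^*=k\}-\mathbf 1\{J=k\}\big)\Big).$$
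The contribution of $\mathcal C$ to (11) is $(T-h)\mathbb Ev_{J^*}-\mathbb EZ$.

**The error term.** Let $\mathbb E^\circ$ refer to the instance in which all means in $\mathcal C$ are replaced by $\mu^\circ$. Its optimal arms are exactly those in $\mathcal C$. Symmetry and $\sum_{k\in\mathcal C}v_k=0$ give $\mathbb E^\circ Z=0$.

On this instance, apply (7) at times $h$ and $T$. With probability tending to one, the $N_k^+$ for $k\in\mathcal C$ differ by $o(T)$, and all arms in $\mathcal C$ are eligible. Lemma 10 then gives $J=J^*$ with probability tending to one. Since $|Z|=O(dT)$, it follows that $\mathbb E^\circ Z^2=o(d^2T^2)$.

The likelihood ratio $\Lambda$ of the first $T$ columns satisfies
$$\mathbb E^\circ(\Lambda-1)^2\le e^{KTd^2}-1=O(Td^2),$$
because $Td^2$ is bounded. Thus $\mathbb EZ=\mathbb E^\circ[Z(\Lambda-1)]=o(d^2T^{3/2})$.

**The main term.** Put $p_k=\mathbb P(J^*=k)$. For $j,k\in\mathcal C$ with $\mu_j\ge\mu_k$, exchanging the two sample means in their joint density gives
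$$p_j-p_k=\mathbb E\Big[\mathbf 1\{J^*=j\}\Big(1-e^{-n_1(\mu_j-\mu_k)(\hat\mu_{j,n_1}-\hat\mu_{k,n_1})}\Big)\Big]\ge0.$$
With probability bounded below, the sample mean of arm 1 exceeds all the others by $n_1^{-1/2}$. For the worst arm $k\in\mathcal C$, this gives
$$p_1-p_k\ge c(1-e^{-d\sqrt{n_1}})\ge c'd\sqrt T.$$
Consequently,
$$\mathbb Ev_{J^*}=\frac1{|\mathcal C|}\sum_{\{j,k\}\subset\mathcal C}(\mu_j-\mu_k)(p_j-p_k)\ge c''d^2\sqrt T.\qquad∎$$

### B.4 Proof of Lemma 12

We first prove both claims for $\tilde N$, assuming only that $\mu_k\le\mu'_k+L_k+\gamma$ for all $k$.

**Wrong certificates.** A union bound gives $\mathbb P(q>\mu_b)\le KT^{-2}$. If $q\le\mu_b\le\mu_k$ and arm $k$ is dismissed, then $W_{k,s}(\mu_k)\ge\delta'$ for some $s\le n$.

The source term $F$ of this statistic is independent of the table and satisfies $\mathbb P(F>x)\le e^{-x}$ for $x\ge0$. Hence $\mathbb Ee^{\min(F,\delta')}\le1+\delta'$. Conditioning on $F$ in (6) gives
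$$\mathbb P\big(\exists s\le n:W_{k,s}(\mu_k)\ge\delta'\big)\le C(1+\delta')^2(\ln n)e^{-\delta'}=o(1/T).\tag{12}$$
Thus Step 3 commits to an arm that is not uniquely optimal with probability $o(1/T)$. At a tie, this covers every commitment.

**Extra readings.** We claim that, on $\mathcal G$, KL-UCB reads by its round $h$ every entry read in Steps 1 and 3. Suppose one of these steps reads $X_{k,s+1}$, and let $1\le i\le s<n$.

- In Step 1, the screen did not fire at $i$. Hence $\hat\mu_{k,i}\ge\mu_1-o(\sqrt{\ln T/i})$.
- In Step 3, arm $k$ was not dismissed at $i$. Hence $U_{k,i}(\delta')>q\ge\mu_1-t_1^{-1/3}$, by Lemma 9. Since $\delta_{h/K}\ge\delta'+1$, raising the level to $\delta_{h/K}$ adds at least $c/\sqrt{n\ln T}$ to the index.

In either case, $U_{k,i}(\delta_{h/K})>\mu_1+(\ln T)^{-3}$ for every $i\le s$. Then (8) forces $N_k^0(h)\ge s+1$, proving the claim.

Off $\mathcal G$ there are at most $Kn$ extra readings, and $Kn\,\mathbb P(\mathcal G^c)=o(1)$. Without a commitment, $\|\tilde N-\bar N\|_\infty$ is at most the number of extra readings. After a commitment to the optimal arm, that number bounds $\tilde N_k-\bar N_k$ for every suboptimal $k$. Together with the bound on wrong certificates, this proves both claims for $\tilde N$.

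**The correction.** We have
$$\mathbb E\|N-\tilde N\|_\infty\le\lceil T/2\rceil\,\mathbb E[\rho\mathbf 1_Q].\tag{13}$$
If $D>\gamma$, the last column of the screen gives $\mathbb P(Q)\le e^{-n\gamma^2/16}=o(1/T)$. So (13) is $o(1)$.

Suppose $D\le\gamma$. The event $Q$ and the arm $J$ are functions of $X$ alone. Given $X$, the synthetic table has the tie law at level $\mu_J$ conditioned on $Q^c$, and is independent of $Y$.

Under either hypothesis of the lemma, $\mu_J\le\mu'_k+L_k+\gamma$ for all $k$. The tie bound already proved for $\tilde N$ therefore gives $\alpha\,\mathbb E[\|B\|_\infty\mid X]=o(1)$ on $Q$. Since
$$\lceil T/2\rceil\rho=\frac{K\alpha\|B\|_\infty}{1-\alpha},$$
(13) is again $o(1)$. ∎

### B.5 Proof of Lemma 13

Work at a tie. The event $Q$ is invariant under permutations of the arms. The vector $\bar N$ is equivariant under these permutations, and so is $\tilde N$ on $Q$. Hence
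$$\mathbb E\tilde N_k=\frac TK+\alpha\beta_k,\qquad\beta_k:=\mathbb E[\tilde N_k-\bar N_k\mid Q^c].$$
Given $Q$, the arm $J$ is uniform and independent of the pair formed by $Y$ and the synthetic table. By construction, $\mathbb E[B_k\mid Q]=\beta_k$. Step 5 therefore changes the expected count of arm $k$ by
$$(1-\alpha)\lceil T/2\rceil\,\mathbb E\Big[u_k+\rho\big(\tfrac1K-\mathbf 1\{J=k\}\big)\,\Big|\,Q\Big]=-\alpha\beta_k.\qquad∎$$

## Appendix C. Proof of Proposition 5

**Part (i).** Run KL-UCB. After each round $t\ge2$, put
$$q_j=\hat\mu_{j,N_j(t)}-\sqrt{6\ln T/N_j(t)}.$$
Commit to arm $j$ as soon as the other arm $k$ has $W_{k,s}(q_j)\ge\delta'$ for some $s\le\min(n,N_k(t))$.

By (12) and a union bound for the $q_j$, the probability of committing to a suboptimal arm is $o(1/T)$, uniformly over valid instances. Outside that event, $\mathcal R_T\le\mathcal R_T^0$ on the common table. Thus $H_T=o(1/T)$ and $\mathbb E(N_2-N_2^0)_+=o(1)$ when arm 2 is suboptimal.

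On a fixed instance, (7) shows that, on $\mathcal G$, $q_1\ge\mu_1-o(1)$ from round $t_1$ until any commitment. The argument for (9) then gives
$$N_2\le\max\{N_2^0(t_1),\lceil n_2^*+\eta\ln T\rceil\}$$
with probability tending to one. Expectations follow as in Theorem 4(ii).

**Part (ii).** Put $a=\sqrt{\ln(4/\varepsilon)}$. If $|Y_1-Y_2|>2L+2\tau a$, always play the arm with the larger source average. Otherwise run the baseline.

With gap $\Delta$, a wrong commitment has probability at most
$$e^{-(\Delta+2\tau a)^2/(4\tau^2)}\le\frac\varepsilon4e^{-T\Delta^2/2}.$$
Apply the Bretagnolle–Huber inequality to each round of the baseline, on the instance and on its version with the arms exchanged. This gives $R_T^0\ge\frac14T\Delta e^{-T\Delta^2/2}$. Hence $R_T\le(1+\varepsilon)R_T^0$.

Finally, the regret vanishes after a correct commitment. Therefore
$$R_T\le T\Delta\,e^{-(\Delta-4L-2\tau a)_+^2/(4\tau^2)}\le T(4L+2\tau a+\tau)\le T(4L+3\tau a).\qquad∎$$
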